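\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\head}[1]{\par\medskip\noindent{\bf #1}}
\newcommand{\done}{\hfill$\square$\par\medskip}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}
\title{Adaptive Skipped Learning Channels Can Drive the Weights to Towers of Exponentials}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A learning channel can send the output error directly to every hidden layer (skipping), and it can modify its own weights by a Hebbian rule (adaptation). The combination, adaptive skipped random backpropagation, converges in linear chains from almost every initial condition. We show that in other networks it can diverge like a tower of exponentials, and we determine the height of the tower. All results concern the averaged learning equations in continuous time, with squared error and no biases.

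In a linear network with $L$ layers of weights, layer $h\le L-2$ grows at most like an $h$-fold exponential of time. Conversely, suppose that the error--input correlation converges to a matrix whose largest singular value $\sigma$ is simple and exceeds the weight decay $\gamma$. Under a non-degeneracy condition on the initial weights, the $h$-fold logarithm of the norm of layer $h$ is then asymptotic to $(\sigma-\gamma)t$. Without decay, towers of the maximal height $L-2$ occur on open sets of arbitrarily small initial weights, while the output of the network converges. We prove this for linear networks of width two with a bottleneck and white inputs, and for leaky rectified linear chains, in both cases for generic data. In linear networks, skipping alone or adaptation alone gives at most polynomial growth.
\end{abstract}

\section{Introduction}

Backpropagation sends errors down a network along the transposes of its forward matrices. A physical neural system needs a pathway for this purpose, the learning channel \cite{local}, and has no obvious means of making it a mirror image of the forward pathway. It is therefore important to know which of the mirror symmetries can be given up.

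Baldi, Sadowski, and Lu \cite{sym} identify six such symmetries. Among the channels they study is one that reaches every hidden layer directly from the output, and whose weights learn by a Hebbian rule. The resulting algorithm is adaptive skipped random backpropagation (ASRBP). In their simulations it avoids the growth of the weights that spoils the adaptive rule without skipping. They prove that it converges in linear chains of any length, from almost every initial condition. For general linear networks they derive the equations and leave their behavior open.

A physical synapse has a finite range, so the size of the weights matters even when the error is small. Here we show that the theorem on chains extends neither to all linear networks nor to leaky rectified linear chains, and we measure the failure exactly. The results are for the averaged equations in continuous time, with squared error, no biases, and $L\ge3$ layers of weights.

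\begin{itemize}
\item {\bf Upper bound.} In every linear network the solution exists for all times. Layer $h\le L-2$ grows at most like a tower of height $h$, and the top two layers are $O(\sqrt t)$ (Theorem 1).

\item {\bf Matching lower bound.} Suppose that the first $h\le L-2$ layers of a linear network are non-degenerate at initialization. Suppose also that the error--input correlation stays near a matrix whose largest singular value is simple and exceeds the weight decay. Then layer $h$ grows like a tower of height exactly $h$ (Theorem 4). In particular, take a wide network with Gaussian initial weights, small decay, and a bottleneck in its last hidden layer, and data with a spectral gap. With high probability, it cannot remain near its optimal error without a tower of height $L-2$ (Corollary 1).

\item {\bf Robust examples.} Without decay and for generic data, height $L-2$ is attained on open sets of arbitrarily small initial weights, while the output converges. This holds for linear networks of width two with a bottleneck and white inputs (Theorem 5). It also holds for leaky rectified linear chains whose forward weights start positive and larger than the feedback weights in magnitude (Theorem 6).
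\end{itemize}

Section 2 describes the algorithms and what is known about them. Section 3 contains the analyses, from an explicit example to the general linear case, and then to non-linear chains. Section 4 discusses their scope.

\section{The Learning Channel and its Variants}

\subsection{Basic Notation}

As in \cite{sym}, ${\cal A}[N_0,\ldots,N_L]$ is a fully connected feedforward architecture with $N_h$ units in layer $h$. Its forward matrices $A_h$ have size $N_h\times N_{h-1}$. On input $O_0=I$, the hidden layers compute $S_h=A_hO_{h-1}$ and $O_h=f(S_h)$, and the output is $O=A_LO_{L-1}$. The target is $T$, the average over a finite training set is $E$, and the error is ${\cal E}=\frac12E|T-O|^2$. We set $\Sigma_{II}=E(II^\top)$ and $\Sigma_{TI}=E(TI^\top)$.

The operator norm is $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and $Id$ is the identity matrix. The $h$-fold iterates of $\exp$ and $\log$ are $\exp_h$ and $\log_h$. We write $u\asymp v$ when $u/v$ lies between two positive constants.

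\subsection{Skipping and Adaptation (ASRBP)}

Random backpropagation, or feedback alignment, replaces the transposed matrices by fixed random ones \cite{lillicrap}. Its skipped version (SRBP, or direct feedback alignment) sends the error to layer $h$ through a single matrix $C_h$ of size $N_h\times N_L$ \cite{nokland,rbp}. In ASRBP \cite{rbp,sym} this matrix also learns:
\be
\begin{aligned}
\dot A_h&=E\big[\big(f'(S_h)\odot C_h(T-O)\big)O_{h-1}^\top\big]-\gamma A_h &&(h<L),\\
\dot C_h&=E\big[O_h(T-O)^\top\big]-\gamma C_h &&(h<L),\\
\dot A_L&=E\big[(T-O)O_{L-1}^\top\big]-\gamma A_L .
\end{aligned}
\label{rule}
\ee
Here $\odot$ is the entrywise product and $\gamma\ge0$ is the weight decay. The rule of \cite{sym} has $\gamma=0$. The same Hebbian update is used in the direct Kolen--Pollack algorithm \cite{webster}. The adaptive rule without skipping (ARBP) is related in the same way to the Kolen--Pollack algorithm \cite{kolen,akrout}; see also \cite{amit}.

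\subsection{Previous Analyses}

The closest result is Theorem 4$'$ of \cite{sym}, on linear chains with scalar weights $a_h,c_h$. Its proof shows that $a_h\pm c_h$ is proportional to $e^{\pm c_{h-1}}$. That identity is the starting point of this paper. In a linear chain it is harmless, because $c_1$ converges.

Casnici et al.\ \cite{casnici} argue that, under linearity assumptions, the direct Kolen--Pollack feedback matrices converge to a chain of pseudoinverses built from the forward matrices. Linear networks with fixed feedback are analyzed in \cite{rbp,refinetti,girotti}, and Garg and Vempala \cite{garg} show that fixed feedback can be suboptimal in the presence of a bottleneck. N{\o}kland \cite{nokland} already discussed the growth of hidden layers under direct feedback and recommended squashing transfer functions. A large growth of activities under feedback alignment methods is reported in \cite{hao}. We know of no earlier determination of the growth rate of (\ref{rule}).

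\section{Mathematical Analyses}

\subsection{General Considerations}

\head{Derivation of the System:}
Let $f$ be the identity. Set $X_0=Id$, $X_h=A_h\cdots A_1$, and $P=X_L$. The {\it residual} is the error--input correlation
\[
R=E[(T-O)I^\top]=\Sigma_{TI}-P\Sigma_{II}.
\]
Equation (\ref{rule}) becomes\footnote{The averaged ASRBP equation for $C_i$ in Section 5.7 of \cite{sym} is printed with $A_{i-1}\cdots A_1$. We follow the update rule given there, which has $A_i\cdots A_1$.}
\[
\dot A_h=C_hRX_{h-1}^\top-\gamma A_h,\qquad
\dot C_h=X_hR^\top-\gamma C_h,\qquad
\dot A_L=RX_{L-1}^\top-\gamma A_L .
\]
For $h<L$, gather the weights entering layer $h$ in the block matrix $Z_h=(A_h\;\;C_h)$. With $Y_h=X_hR^\top$,
\be
\dot Z_h=Z_h\,{\cal S}(Y_{h-1})-\gamma Z_h,\qquad
{\cal S}(Y)=\begin{pmatrix}0&Y\\Y^\top&0\end{pmatrix}.
\label{boost}
\ee
When $\gamma=0$ and $h\ge2$ we have $Y_{h-1}=\dot C_{h-1}$, so each layer exponentiates the path of the feedback matrix below it. For a single output, this is the hyperbolic development of a path used by Hambly and Lyons \cite{hambly}.

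Let $J=\diag(Id,-Id)$, and let $F$ solve $\dot F={\cal S}(Y_{h-1})F$ with $F(0)=Id$. Since ${\cal S}J+J{\cal S}=0$,
\be
F^\top JF=FJF^\top=J,\qquad Z_h(t)=e^{-\gamma t}Z_h(0)F(t)^\top .
\label{group}
\ee
Hence $H_h=A_hA_h^\top-C_hC_h^\top$ satisfies $H_h(t)=e^{-2\gamma t}H_h(0)$. This is the analogue of the balance law of gradient flow \cite{saxe,arora}.

\head{Theorem 1:}
In any linear architecture and from any initial condition, the solution exists for all $t\ge0$, and $\bar\rho=\limsup_{t\to\infty}t^{-1}\int_0^t\|R\|$ is finite. The matrices $A_L$ and $Z_{L-1}$ are $O(\sqrt t)$. For $h\le L-2$ and every $\rho>\max(\bar\rho-\gamma,0)$,
\[
\|Z_h(t)\|\le\exp_h(\rho t)\quad\text{for all large }t .
\]

\head{Proof:}
We have $\frac{d}{dt}\|A_L\|_F^2\le2E[(T-O)^\top O]\le E|T|^2-E|T-O|^2$. Therefore
\be
\|A_L(t)\|_F^2+\int_0^tE|T-O|^2\le\|A_L(0)\|_F^2+t\,E|T|^2 .
\label{energy}
\ee
This inequality holds for any transfer function. Since $\|R\|^2\le\|\Sigma_{II}\|\,E|T-O|^2$, it gives $\int_0^t\|R\|\le K(1+t)$ for a constant $K$. Gronwall's inequality applied to (\ref{boost}) gives
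\[
\|Z_h(t)\|\le\|Z_h(0)\|\exp\Big(\sup_{s\le t}\|X_{h-1}(s)\|\int_0^t\|R\|-\gamma t\Big).
\]
By induction on $h$, no weight becomes infinite in finite time, and the bound for $h=1$ is immediate.

If the bound holds up to $h$, choose $\rho'$ between $\max(\bar\rho-\gamma,0)$ and $\rho$. For large $t$,
\[
\log\|Z_{h+1}\|\le O(1)+K(1+t)\big(\exp_h(\rho't)\big)^h\le\exp_h(\rho t).
\]
Finally, $e^{\gamma t}(C_{L-1}-A_L^\top)$ is constant and $H_{L-1}$ is bounded. Thus (\ref{energy}) bounds the top two layers. \done

\head{Remark:}
Both skipping and adaptation are needed for fast growth. In SRBP, $\|A_h(t)\|\le\|A_h(0)\|+K(1+t)\|C_h\|\sup_{s\le t}\|X_{h-1}(s)\|$, which is polynomial in $t$ by induction. In ARBP, $C_h-A_{h+1}^\top$ and $H_h$ are bounded for every $h$, so all the weights are $O(\sqrt t)$ by (\ref{energy}).

\subsection{The Simplest Bottleneck: ${\cal A}[2,\ldots,2,1,2]$}

\head{Derivation of the System:}
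Take $D=L-2$ hidden layers of width two, followed by a single hidden unit. Let $\gamma=0$, $\Sigma_{II}=Id$, and $\Sigma_{TI}=M=\diag(\sigma_1,\sigma_2)$ with $\sigma_1>\sigma_2>0$. Generic data with white inputs take this form in suitable orthonormal bases. The error is minimized by $P_*=\diag(\sigma_1,0)$. We start from a decoupled initial condition, in the manner of \cite{saxe}:
\be
A_h=\epsilon\,Id,\quad C_h=0\quad(h\le D),\qquad A_{L-1}=C_{L-1}=A_L^\top=(\epsilon\;\;0).
\label{init}
\ee

\head{Theorem 2:}
If $\epsilon>0$ and $\epsilon^L<\sigma_1$, the solution starting from (\ref{init}) satisfies $P(t)\to P_*$. For $h\le D$,
\[
(C_h)_{22}=\epsilon\sinh\big(\epsilon\sinh(\cdots\epsilon\sinh(\sigma_2t)\cdots)\big),
\]
with $h$ occurrences of $\sinh$.

\head{Proof:}
For $i=1,2$, let $y_0^i=\int_0^tR_{ii}$ and $y_h^i=\epsilon\sinh y_{h-1}^i$. Substitution shows that the solution is
\[
A_h=\epsilon\diag(\cosh y_{h-1}^1,\cosh y_{h-1}^2),\qquad C_h=\diag(y_h^1,y_h^2)\qquad(h\le D),
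\]
with $A_{L-1}=C_{L-1}=A_L^\top=(w\;\;0)$ and $w=\epsilon\exp(y_D^1)$. Then $P=\diag(P_{11},0)$, so $R_{22}=\sigma_2$ and $y_0^2=\sigma_2t$. Moreover,
\be
P_{11}=\epsilon^2\exp(2y_D^1)\prod_{h=1}^D\sqrt{\epsilon^2+(y_h^1)^2}
\label{p11}
\ee
increases from $\epsilon^L$ to infinity as a function of $y_0^1\ge0$. Since $\dot y_0^1=\sigma_1-P_{11}$, the variable $y_0^1$ converges and $P_{11}\to\sigma_1$. \done

The first input component is learned. The lower layers keep amplifying the second one, because the bottleneck never lets it through and its error never disappears. We next show that this does not depend on the decoupling.

\subsection{The General Linear Case: ${\cal A}[N_0,N_1,\ldots,N_L]$}

A rank argument already excludes convergence in many autoencoders.

\head{Theorem 3:}
Let $\gamma=0$, $N_0=N_L=n$, and let $\Sigma_{TI}$ be invertible. Suppose that some hidden layer has width $k<n$ and that $N_1>2k$. Then for almost every initial condition the weights do not converge.

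\head{Proof:}
The rank of $R$ is at least $n-k$. At a fixed point $C_1R=0$ and $A_1R^\top=0$. Thus $A_1$ and $C_1$ have rank at most $k$, and $H_1$ has rank at most $2k$. But $H_1$ is constant, and for almost every initial condition its rank is $\min(N_1,2n)>2k$. \done

To obtain the growth rate, call layer $h$ {\it regular} if
\[
A_hp+C_hq\ne0\quad\text{for all unit vectors }p\text{ and }q.
\]
Equivalently, $Z_hz\ne0$ whenever $z\ne0$ and $z^\top Jz=0$. By (\ref{group}), a layer that is regular at time $0$ is regular at all times. A layer is regular if $Z_h$ is injective. It is also regular if $A_h$ is square and $H_h$ is positive definite, because then $\|A_h^{-1}C_h\|<1$.

\head{Theorem 4:}
Let layers $1,\ldots,D$ of a linear network be regular, where $D\le L-2$. Let $R_*$ be a matrix whose two largest singular values are $\sigma>\sigma'\ge0$. Suppose that $\|R(t)-R_*\|\le\delta$ for all large $t$, where $0<\delta\le(\sigma-\sigma')/100$ and $\gamma<\sigma-2\delta$. Then for every $h\le D$,
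\[
\sigma-\gamma-2\delta\le\liminf_{t\to\infty}\frac{\log_h\|A_h(t)\|}{t}\le\limsup_{t\to\infty}\frac{\log_h\|A_h(t)\|}{t}\le\sigma-\gamma+\delta,
\]
and $\|C_h\|/\|A_h\|\to1$. In particular, if $R(t)$ converges to a matrix whose largest singular value $\sigma$ is simple and exceeds $\gamma$, then
\be
\lim_{t\to\infty}\frac{\log_h\|A_h(t)\|}{t}=\sigma-\gamma\qquad(h\le D).
\label{law}
\ee

The proof applies one lemma to each layer in turn. The lemma is a version of the classical Poincar\'e--Perron argument \cite{coppel}, combined with (\ref{group}).

\head{Lemma 1:}
Let $Y_*$ have largest singular value $1$, with $Y_*q_*=p_*$ for unit vectors $p_*,q_*$. Let its other singular values be at most $1-\Gamma$, where $0<\Gamma\le1$. Let $Y(t)$ and $\omega(t)>0$ be continuous, with $\int^\infty\omega=\infty$ and
\[
\|Y(t)/\omega(t)-Y_*\|\le\theta\quad(t\ge t_0),\qquad 0<\theta\le\Gamma/10 .
\]
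Let $Z=(A\;\;C)$ be a regular solution of $\dot Z=Z{\cal S}(Y)-\gamma Z$. Then there are a constant unit vector $n$, continuous unit vectors $p(t),q(t)$, and a continuous function $\alpha(t)>0$ such that
\[
A=\alpha\,(np^\top+o(1)),\qquad C=\alpha\,(nq^\top+o(1)),\qquad|p-p_*|\le3\theta/\Gamma,
\]
and $\log\alpha(t)\ge(1-2\theta)\int_{t_0}^t\omega-\gamma t-O(1)$.

\head{Proof:}
Use the time $s=\int_{t_0}^t\omega$ and let $S={\cal S}(Y/\omega)$. This symmetric matrix is within $\theta$ of ${\cal S}(Y_*)$. The latter has eigenvalue $1$ on $e=(p_*,q_*)/\sqrt2$, and its other eigenvalues are at most $1-\Gamma$.

Let $z'=Sz$ with $z(0)=e$. Set $r=z/|z|$, and let $\phi$ be the angle between $r$ and $e$. Then
\[
(\cos\phi)'=e^\top(Id-rr^\top)Sr\ge\Gamma\cos\phi\sin^2\phi-\theta\sin\phi .
\]
The right side is positive at $\phi=\arcsin(2\theta/\Gamma)$, so $\phi$ never exceeds this value. Consequently $(\log e^\top z)'\ge1-\theta/\cos\phi\ge1-2\theta$, and $|z|\ge\exp((1-2\theta)s)$.

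Write any other solution as $y=mz+y^\perp$, with $y^\perp$ orthogonal to $z$. The area $|y^\perp||z|$ spanned by $y$ and $z$ has logarithmic derivative at most the sum of the two largest eigenvalues of $S$. This sum is at most $2-\Gamma+2\theta$. Hence
\[
|y^\perp|/|z|\le|y(0)|\exp(-(\Gamma-6\theta)s).
\]
It follows that $m'=2(y^\perp)^\top Sz/|z|^2$ is integrable. Thus $m$ has a limit, which is a linear function $\ell^\top y(0)$ with $\ell^\top e=1$. The fundamental matrix therefore satisfies
\[
F=|z|\,(r\ell^\top+o(1)).
\]

Dividing $FJF^\top=J$ by $|z|^2$ and letting $s\to\infty$ gives $\ell^\top J\ell=0$. By regularity, $Z(t_0)\ell\ne0$. Let $n$ be its direction. Also $z^\top Jz=e^\top Je=0$, so $r=(p,q)/\sqrt2$ with unit vectors $p,q$, and $|p-p_*|\le\sqrt2\,|r-e|\le3\theta/\Gamma$. The lemma follows from $Z(t)=\exp(-\gamma(t-t_0))Z(t_0)F^\top$. \done

\head{Proof of Theorem 4:}
The upper bound follows from Theorem 1, since $\bar\rho\le\sigma+\delta$.

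Let $R_*v=\sigma u$ with unit vectors $u,v$. Apply Lemma 1 to the first layer, with $\omega=\sigma$, $Y_*=R_*^\top/\sigma$, $\Gamma=1-\sigma'/\sigma$, and $\theta=\delta/\sigma$. It gives $n_1,p_1,\alpha_1$ with $|p_1-v|\le0.03$, and
\be
\log\alpha_1\ge(\sigma-2\delta-\gamma)t-O(1),\qquad|Rp_1-\sigma u|\le0.04\,\sigma .
\label{first}
\ee

We show by induction that the conclusion of the lemma holds in layer $h$, that $\alpha_h$ grows at least exponentially, and that
\[
X_h=\chi_h\,(n_hp_1^\top+o(1))
\]
for a continuous function $\chi_h\to\infty$. The same vector $p_1$ appears for every $h$, so the errors do not accumulate with depth.

Assume this for some $h<D$. By (\ref{first}), $\|Y_h/(\sigma\chi_h)-n_hu^\top\|\le0.05$ for large $t$. Lemma 1 thus applies to layer $h+1$, with $\omega=\sigma\chi_h$, $\Gamma=1$, and $\theta=0.05$. It gives $|p_{h+1}-n_h|\le0.15$ and
\[
\log\alpha_{h+1}\ge0.9\int^t\omega-\gamma t-O(1).
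\]
On the other hand, $\dot C_h=Y_h-\gamma C_h$ gives $\|C_h(t)\|\le O(1)+1.05\int^t\omega$. Since $\|C_h\|/\alpha_h\to1$ and $t=o(\alpha_h)$,
\be
\log\alpha_{h+1}\ge0.8\,\alpha_h\quad\text{for large }t.
\label{step}
\ee
The induction closes with $\chi_{h+1}=\alpha_{h+1}\chi_h\,p_{h+1}^\top n_h$.

By (\ref{step}), $\log_h\alpha_h\ge\log\alpha_1-O(1)$, and (\ref{first}) gives the lower bound. Letting $\delta\to0$ gives (\ref{law}). \done

\head{Corollary 1:}
Consider a linear architecture ${\cal A}[N_0,N,\ldots,N,k,N_L]$ with $N\ge N_0+N_L$. Suppose that $\Sigma_{II}$ is invertible and that $\cal E$ has a unique minimizer among the matrices of rank at most $k$, with value ${\cal E}_*$. Suppose that the residual of this minimizer has a simple largest singular value $\sigma>0$, and let $\gamma\le\sigma/2$.

There is an $\varepsilon>0$, depending only on the data and on $k$, with the following property. If the initial weights are i.i.d.\ centered Gaussians of any positive variance, then with probability at least $1-2LN_L^2/N$, either
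\begin{enumerate}
\item ${\cal E}(t)>{\cal E}_*+\varepsilon$ at arbitrarily large times; or
\item $\|A_h(t)\|\ge\exp_h(\sigma t/3)$ for all $h\le L-2$ and all large $t$.
\end{enumerate}
On the same event, ${\cal E}(t)\to{\cal E}_*$ implies (\ref{law}) with $D=L-2$.

\head{Proof:}
Let $R_*$ be the optimal residual and $\delta=(\sigma-\sigma')/100$. By compactness and uniqueness, there is an $\varepsilon$ such that ${\cal E}\le{\cal E}_*+\varepsilon$ implies $\|R-R_*\|\le\delta$. Likewise, ${\cal E}\to{\cal E}_*$ implies $R\to R_*$. By Theorem 4, it remains to check regularity.

The matrix $Z_1$ is almost surely injective. For $2\le h\le L-2$, the kernel of $Z_h$ is a uniformly distributed subspace of dimension $N_L$ in $\mathbb R^{N+N_L}$. The sum of the last $N_L$ diagonal entries of its orthogonal projector has mean $N_L^2/(N+N_L)$. If the layer is not regular, this sum is at least $1/2$. Markov's inequality and a union bound finish the proof. \done

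For an autoencoder with invertible covariance, the remaining conditions on the data say that its eigenvalues satisfy $\lambda_k>\lambda_{k+1}>\lambda_{k+2}$, with a missing eigenvalue read as $0$. Then $\sigma=\lambda_{k+1}$ is the variance of the first discarded principal component.

\subsection{Adding Perturbations: ${\cal A}[2,\ldots,2,1,2]$ Revisited}

Theorem 4 assumes that the residual stays near a fixed matrix. One might expect the enormous gains of the lower layers to amplify any perturbation, so that this happens only on a set of measure zero. We show that the solution of Theorem 2 is in fact stable.

\head{Theorem 5:}
In the setting of Section 3.2, let $\epsilon$ be small enough and let $\delta_0>0$. The initial condition (\ref{init}) has an open neighborhood, in the space of all forward and feedback weights, from which $P(t)$ converges to a matrix $P_\infty$ with $\|P_\infty-P_*\|\le\delta_0$, and
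\[
\lim_{t\to\infty}\frac{\log_h\|A_h(t)\|}{t}=\|M-P_\infty\|\ge\sigma_2\qquad(h\le L-2).
\]

\head{Proof:}
The idea is that each $X_h$ changes violently along one input direction and slowly along the other. The top layers correct the first kind of change because their gain in that direction is much larger still.

The letter $K$ denotes constants depending only on $\sigma_1,\sigma_2,D$. From Step 2 on, so do the constants in $\asymp$ and $O(\cdot)$. We choose a small $\nu$, a large $\lambda\ge2$, a small $\epsilon$, a small $\delta$, and a small $\eta$, in this order. Let $e_1,e_2$ be the standard basis of $\mathbb R^2$.

\head{Step 1: The reference solution.}
Along the solution of Theorem 2, let $\bar s_h=\lim(X_h)_{11}$ and $\beta=\lim w$. Then $\bar s_0=1$ and $\Lambda:=\beta^{-2}=\bar s_D/\sigma_1$. For small $\epsilon$,
\be
\bar s_h\ge\lambda\bar s_{h-1}\qquad(1\le h\le D).
\label{gain}
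\ee
Indeed, otherwise the limit of $y_j^1$ is at most $\lambda$ for some $1\le j\le D$. By the recursion $y_h^1=\epsilon\sinh y_{h-1}^1$, the limits are then at most $\lambda$ for $h\ge j$, and $O(\log(1/\epsilon))$ for $h<j$. So (\ref{p11}) gives $\sigma_1=O(\epsilon^2\log^D(1/\epsilon))$, which is false for small $\epsilon$.

\head{Step 2: The top layers.}
For an arbitrary solution, put $b=A_L/\beta$, $d=C_{L-1}^\top/\beta$, and $x=\beta X_{L-1}^\top$. Then $\kappa=d-b$ is constant and $R=M-bx^\top$.

We take the neighborhood so small that the eigenvalues of $H_h$ lie in $[\epsilon^2/4,1]$ for $h\le D$. These layers are then regular, $\|A_h^{-1}\|\le2/\epsilon$, and $Q_h=A_h^{-1}C_h$ has norm less than $1$. With $G_h=X_h^\top X_h$, $\Xi_h=X_h^{-1}\dot X_h$, and $\varrho=R^\top d$,
\be
\dot b=\Lambda Rx,\qquad\dot x=\Lambda^{-1}G_D\varrho+\Xi_D^\top x .
\label{top}
\ee
Define
\[
\varphi(b_1)=\frac{\sigma_2^2\kappa_2b_1}{(\sigma_1^2-\sigma_2^2)b_1+\sigma_1^2\kappa_1},\qquad
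\xi=\big(b_2-\varphi(b_1),\,\varrho\big)\in\mathbb R^3 .
\]
Since $\varrho=Md-(b^\top d)x$, the pair $(b_1,\xi)$ is a system of coordinates for $(b,x)$ when $|b_1-1|\le1/2$ and $\xi,\kappa$ are small. It depends smoothly on $\kappa$.

If $\xi=0$, then $x$ is parallel to $Md$ and $b$ is parallel to $M^2d$. So $Rx=Mx-|x|^2b$ is parallel to $b$. It is also orthogonal to $d$, and hence $Rx=0$. If moreover $\kappa=0$, then $R=\sigma_2e_2e_2^\top$ for every $b_1$.

Consider
\[
V=\frac{|\varrho|^2}{2\,b^\top d}+\frac{(\sigma_1^2-\sigma_2^2)(b_2-\varphi(b_1))^2}{2|b|^2}.
\]
This is a positive definite quadratic form in $\xi$ with smooth coefficients. Thus $V\asymp|\xi|^2$ and $|\nabla V|\asymp|\xi|$, where the gradient is taken in $(b,x)$.

We have $\nabla_xV=-\varrho$ exactly. When $\kappa=0$, we have $V=\frac12\|R\|_F^2-\frac12\sigma_2^2$, so $\nabla_bV=-Rx$. The smooth function $\nabla_bV+Rx$ therefore vanishes both for $\kappa=0$ and for $\xi=0$. It follows that
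\be
\nabla_bV=-Rx+O(|\kappa||\xi|),\qquad|Rx|+|\varrho|\asymp|\xi| .
\label{grad}
\ee

\head{Step 3: The invariant region.}
For $1\le h\le D$, let $g_h\ge s_h$ be the singular values of $X_h$, with unit right singular vectors $v_h$ and $m_h$. Set $g_0=s_0=1$, $v_0=e_2$, and $m_0=e_1$. Let $a_h$ and $c_h$ be the second rows of $A_h$ and $C_h$, written as columns, and let $\zeta_h=X_{h-1}^{-1}a_h$. Direct differentiation gives
\be
\dot c_h=RG_{h-1}\zeta_h,\quad
\dot\zeta_h=R^\top c_h-\Xi_{h-1}\zeta_h,\quad
\Xi_h=\sum_{j=1}^hX_{j-1}^{-1}Q_jRG_{j-1}.
\label{low}
\ee
Write $\delta_t=\delta e^{-\nu t}$, and consider the following conditions, for $1\le h\le D$:
\begin{itemize}
\item[(a)] $|\xi|\le\delta_t$ and $|b_1-1|\le1/2$;
\item[(b)] $\bar s_h/2\le s_h\le2\bar s_h$;
\item[(c)] $c_h$ and $\zeta_h$ make angles at most $1/10$ with $e_2$;
\item[(d)] $g_{h-1}^2\le\eta e^{-\nu t}|c_h|$.
\end{itemize}

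Along the reference solution, $\kappa=0$, $\xi\to0$, $b_1\to1$, $s_h\to\bar s_h$, the angles in (c) vanish, and $|c_h|/g_{h-1}^2\to\infty$. Move the origin of time far enough forward and shrink the neighborhood. By continuous dependence on initial conditions, we may assume that at time $0$ the quantities $|\kappa|$, $|\xi|$, $|b_1-1|$, $|\log(s_h/\bar s_h)|$, and the angles in (c) are at most $\delta/\lambda$, and that (d) holds with $\eta/2$.

Suppose that (a)--(d) hold on $[0,t_1]$. We show that they hold there strictly. By continuity, they then hold forever.

\head{Step 4: The lower layers.}
By (a), (\ref{top}), and (\ref{grad}), $|\dot b_1|\le K\Lambda\delta_t$. For small $\delta$, the bound on $b_1$ in (a) is therefore strict.

Let $\bar R$ be the value of $R$ at the point with coordinates $(b_1(t_1),0)$. By Step 2 it is singular, and on $\xi=0$ the derivative of $R$ in $b_1$ is $O(|\kappa|)$. Taking $\delta\Lambda\le\nu$, we obtain
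\be
\|R(t)-\bar R\|\le K\delta_t\quad(t\le t_1),\qquad\|\bar R-\sigma_2e_2e_2^\top\|\le K\delta .
\label{frozen}
\ee
Thus $\bar R=\bar\sigma\bar u\bar v^\top$, with unit vectors $\bar u,\bar v$ within $K\delta$ of $e_2$.

By (b), $s_h\ge1$. Since $|a_h|^2-|c_h|^2=(H_h)_{22}$ and $|c_h|\ge1/\eta$, we have $|c_h|\le|a_h|\le2|c_h|$. Hence $g_h\ge|X_{h-1}^\top a_h|\ge|c_h|$. In particular $g_h$ increases with $h$, and $g_h>s_h$ for $h\ge1$. By (\ref{low}) and (d),
\be
\|\Xi_h\|\le Kg_{h-1}^2\le K\eta e^{-\nu t}g_h .
\label{crude}
\ee

Let $\hat\zeta_j=\zeta_j/|\zeta_j|$. For $j\le h$ we have $\zeta_j^\top G_{j-1}m_h=e_2^\top X_jm_h$. Also $|X_jm_h|\le(2/\epsilon)^Ds_h$ and $|\zeta_j|\ge|c_j|/g_{j-1}$. So for small $\eta$, (d) gives
\be
|\hat\zeta_j^\top G_{j-1}m_h|\le\delta_t\qquad(1\le j\le h).
\label{orth}
\ee
The case $j=1$ shows that, with a suitable sign, $v_h$ makes an angle at most $1/5$ with $e_2$. Hence $v_{h-1}^\top\hat\zeta_h\ge0.9$. It follows that
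\[
|c_h|\asymp g_{h-1}|\zeta_h|,\qquad|G_{h-1}\zeta_h|\asymp g_{h-1}|c_h| .
\]
The vector $G_{h-1}\zeta_h$ is a non-negative combination of $\zeta_h$ and $v_{h-1}$, so it too makes an angle at most $1/5$ with $e_2$.

By (\ref{low}) and (\ref{frozen}), $\dot c_h$ has length $\asymp g_{h-1}|c_h|$ and makes an angle at most $K\delta$ with $e_2$. So the angle of $c_h$ with $e_2$ stays at most $K\delta$. Moreover, by (\ref{crude}) and $\Xi_0=0$,
\[
\frac{d}{dt}\log\frac{|c_h|}{g_{h-1}^2}\ge\frac{g_{h-1}}K-2\|\Xi_{h-1}\|\ge\nu .
\]
This proves (d) strictly.

Next let $\psi$ be the angle between $\zeta_h$ and $\bar v$, and let $\Omega=\bar\sigma\,\bar u^\top c_h/|\zeta_h|$. Then $\Omega\asymp g_{h-1}$, so $\Omega\ge4\nu$ for small $\nu$. Wherever $\psi>0$, equations (\ref{low}), (\ref{frozen}), and (\ref{crude}) give
\[
\dot\psi\le-\Omega\sin\psi+K\Omega\delta_t+\|\Xi_{h-1}\|\le-\Omega\psi/2+K\Omega\delta_t .
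\]
Since $\psi(0)\le K\delta$, we get $\psi\le K\delta_t$. Thus (c) is strict. In addition, a unit vector $\hat\zeta_h^\perp$ orthogonal to $\zeta_h$ satisfies $|R\hat\zeta_h^\perp|\le K\delta_t$.

Now fix $j\le h$ and write $G_{j-1}m_h=u_1\hat\zeta_j^\perp+u_2\hat\zeta_j$. By (\ref{orth}), $|u_2|\le\delta_t$. Also $|m_{j-1}^\top G_{j-1}m_h|\le s_{j-1}^2$ and $|m_{j-1}^\top\hat\zeta_j^\perp|\ge0.9$, so $|u_1|\le Ks_{j-1}^2$. Therefore $|RG_{j-1}m_h|\le Ks_{j-1}^2\delta_t$. Inserting this in (\ref{low}) gives the main estimate, in which no $g_j$ appears:
\be
|\Xi_hm_h|\le K\bar s_{h-1}\delta_t .
\label{fine}
\ee
Since $\frac{d}{dt}\log s_h=m_h^\top\Xi_hm_h$, condition (b) is strict for small $\delta$.

\head{Step 5: Closing the estimate.}
Expand $\varrho$ in the basis $m_D,v_D$. By (\ref{gain}), (\ref{crude}), and (\ref{fine}),
\[
|\Xi_D\varrho|\le\Big(\frac{|\Xi_Dm_D|}{s_D}+\frac{\|\Xi_D\|}{g_D}\Big)|X_D\varrho|\le\frac{K\delta_t}{\lambda}|X_D\varrho| .
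\]
Also $|X_D\varrho|\ge s_D|\varrho|$ and $s_D\asymp\Lambda$. From (\ref{top}) and (\ref{grad}),
\[
\begin{aligned}
\dot V&\le-\Lambda|Rx|^2+K\Lambda|\kappa||\xi|^2-\Lambda^{-1}|X_D\varrho|^2+\frac{K\delta_t}{\lambda}|X_D\varrho|\\
&\le-\frac{\Lambda}{K}V+\frac{K\Lambda\delta_t^2}{\lambda^2}.
\end{aligned}
\]
For large $\lambda$ we have $\Lambda/K\ge4\nu$. Integration gives $|\xi|\le K\delta_t/\lambda\le\delta_t/2$, so (a) is strict.

Conditions (a)--(d) thus hold forever. Hence $\xi\to0$, $b_1$ converges, and $R$ converges to a matrix of rank one within $K\delta$ of $\sigma_2e_2e_2^\top$. Its norm is at least $\sigma_2$, because $P_\infty$ has rank one. Theorem 4 gives the growth law. \done

\subsection{Two Non-Linear Cases}

In a non-linear chain, different layers compute different functions of the input. An error that is orthogonal to the activity of the last hidden unit need not be orthogonal to the earlier ones. This produces towers in width one, and no assumption on the trajectory is needed.

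\head{Derivation of the System (Leaky Rectified Linear Units):}
Consider ${\cal A}[1,\ldots,1]$ with $\gamma=0$ and scalar weights $a_h,c_h$. Let $f(S)=S$ for $S\ge0$ and $f(S)=\tau S$ for $S<0$, where $0<\tau<1$. Assume that the input takes both signs. Let $I^+=\max(I,0)$ and $I^-=\min(I,0)$, and let $m_\pm=E(TI^\pm)/E((I^\pm)^2)$ be the two regression slopes.

Put $X_h=a_1\cdots a_h$, $P=X_L$, and $q_h=\sum_{i=1}^h\operatorname{sign}X_i$. As long as $a_1,\ldots,a_{L-1}$ do not vanish, $O_h=X_h\phi_h$, where $\phi_h$ is a fixed positive multiple of $I^++\tau^{q_h}I^-$. With $\rho_h=E[(T-P\phi_{L-1})\phi_h]$, the system is
\[
\dot a_h=c_hX_{h-1}\rho_h,\qquad\dot c_h=X_h\rho_h\quad(h<L),\qquad\dot a_L=X_{L-1}\rho_{L-1}.
\]

\head{Theorem 6:}
Let $L\ge3$ and $|c_h(0)|<|a_h(0)|$ for all $h<L$. Then the numbers $q_h$ are constant. Suppose that $m_-\ne\tau^{q_{L-1}}m_+$, and let $h_1<\cdots<h_n$ be the indices $h\in\{1,\ldots,L-2\}$ with $q_h\ne q_{L-1}$. Then the solution exists for all times, the input--output function converges, and
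\[
\log_i|a_{h_i}(t)|\asymp t\quad\text{as }t\to\infty\qquad(1\le i\le n).
\]
The height $n$ is at least $(L-2)/2$. It equals $L-2$ if the forward weights start positive.

\head{Proof:}
Since $a_h^2-c_h^2$ is a positive constant, we can write $a_h=r_h\cosh\theta_h$ and $c_h=r_h\sinh\theta_h$, with constants $r_h\ne0$. So the signs never change, and $\dot\theta_h=X_{h-1}\rho_h$. By (\ref{energy}), $\int|\rho_h|$ is finite on bounded intervals. Long-term existence follows by induction on $h$.

Let $P_*$ be the value of $P$ at which $\rho_{L-1}=0$. Write
\[
\rho_h=\rho_h^*-\beta_h(P-P_*),\qquad\beta_h=E(\phi_h\phi_{L-1})>0 .
\]
The projection of $T-P_*\phi_{L-1}$ on the plane spanned by $I^+$ and $I^-$ is orthogonal to $\phi_{L-1}$. It is non-zero by the hypothesis on $m_\pm$. Thus $\rho_h^*=0$ exactly when $q_h=q_{L-1}$. This is impossible when $L-1-h$ is odd, and it is impossible for every $h\le L-2$ when all the signs are positive. The claims about $n$ follow.

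Set $U_h=\int_0^tX_h$ and $w_h=\int_0^tX_{h-1}(P-P_*)$. Integration gives
\be
\theta_h=\theta_h(0)+\rho_h^*U_{h-1}-\beta_hw_h,\qquad c_h=c_h(0)+\rho_h^*U_h-\beta_hw_{h+1}.
\label{chain}
\ee
Since $c_{L-1}-a_L$ is constant, (\ref{energy}) gives $\theta_{L-1}=O(\log t)$, and so $w_{L-1}=O(\log t)$. We show that $w_h=O(1)$ for $h\le L-2$, working down from the top.

\head{Case 1: $\rho_h^*\ne0$.}
The function $X_h$ has constant sign and is bounded away from zero, so $|U_h|$ grows at least linearly. Since $w_{h+1}=O(\log t)$, (\ref{chain}) gives $|a_h|=|\rho_h^*U_h|+O(\log|U_h|)$. From $\dot U_h=a_h\dot U_{h-1}$,
\[
\frac{d}{dt}|\rho_h^*U_{h-1}|=\Big(\frac1{|U_h|}+O\Big(\frac{\log|U_h|}{U_h^2}\Big)\Big)\frac{d}{dt}|U_h| .
\]
Therefore
\be
|a_h|\asymp|U_h|,\qquad\log|a_h|=|\rho_h^*U_{h-1}|+O(1).
\label{rec}
\ee
For large $t$, the sign of $\theta_h$ is that of $\rho_h^*U_h/r_h$, which is that of $\rho_h^*U_{h-1}$. As $|\theta_h|=\log|a_h|+O(1)$, we get $\theta_h=\rho_h^*U_{h-1}+O(1)$. By (\ref{chain}), $w_h=O(1)$.

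\head{Case 2: $\rho_h^*=0$.}
Then $h\le L-3$, so $w_{h+1}=O(1)$. By (\ref{chain}), $c_h$, $\theta_h$, and $w_h$ are bounded. In particular $|a_h|\asymp1$.

\medskip
Combining the two cases, (\ref{rec}) gives $\log|a_{h_1}|\asymp t$ and $\log|a_{h_{i+1}}|\asymp|a_{h_i}|$. This is the growth law.

Finally, $|X_{L-1}|\to\infty$ and $X_h=O(|X_{L-1}|)$ for $h<L$. Hence
\[
\dot P=-\beta_{L-1}X_{L-1}^2(P-P_*)+O\big(|X_{L-1}|(1+P^2)\big).
\]
For any $0<u<u'$ and large $t$, the quantity $|P-P_*|$ thus decreases at speed at least $1$ whenever it lies in $[u,u']$. By (\ref{energy}), $\liminf|P|<\infty$. Therefore $P\to P_*$. \done

The slope $\tau$ may be arbitrarily close to $1$, where the chain is linear and converges.

\head{Derivation of the System (Power Functions):}
Section 5.9 of \cite{sym} treats $f(S)=S^\mu$ with one hidden unit and obtains convergence. Take instead ${\cal A}[1,1,1,1]$, with $\gamma=0$, an integer $\mu\ge2$, and inputs that are not all zero. The output is a multiple of $I^{\mu^2}$. With $\rho_h=E[(T-O)I^{\mu^h}]$,
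\[
\dot c_1=a_1^\mu\rho_1,\qquad\dot c_2=a_2^\mu a_1^{\mu^2}\rho_2,\qquad a_h\dot a_h=\mu c_h\dot c_h\quad(h=1,2).
\]
Let $\beta=E(I^{\mu+\mu^2})/E(I^{2\mu^2})$. Then $\rho^*=\rho_1-\beta\rho_2=E(TI^\mu)-\beta E(TI^{\mu^2})$ depends only on the data.

\head{Theorem 7:}
If $\rho^*\ne0$ and $a_h^2(0)>\mu c_h^2(0)$ for $h=1,2$, the weights become unbounded in finite time.

\head{Proof:}
Each $a_h^2-\mu c_h^2$ is a positive constant. So $a_h$ is a function of $c_h$ of constant sign, with $|a_h|\asymp1+|c_h|$. Let
\[
u=\int_0^{c_1}a_1(c)^{\mu^2-\mu}\,dc-\beta\int_0^{c_2}a_2(c)^{-\mu}\,dc .
\]
The second integral is bounded, so $1+|u|=O(|a_1|^{\mu^2-\mu+1})$. The derivative $\dot u=\rho^*a_1^{\mu^2}$ has constant sign. Its absolute value is at least a constant times $(1+|u|)^p$, where $p=\mu^2/(\mu^2-\mu+1)>1$. Hence the solution cannot exist for all $t\ge0$. \done

\section{Discussion}

\subsection{The Role of the Symmetries}

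Without skipping, the feedback matrix of a layer tracks the forward matrix that reads this layer. The size of each layer is then tied to that of the next one, and in the end to the output. With skipping, this tie survives only in the last hidden layer. A lower layer responds to every error that is correlated with its activity, whether or not the layers above it can use that activity. Adaptation makes the response exponential, and depth iterates it.

Small weight decay does not restore the tie, since in (\ref{law}) it only changes the innermost rate. With a bottleneck of width $k$, the norm of $R$ is at least the $(k+1)$-st singular value of $\Sigma_{TI}$. Suppose that $\gamma$ is below this value, that $L\ge3$, and that the first layer is regular. Then Theorem 4 excludes convergence to any fixed point whose residual has a simple largest singular value. Descriptions of the direct Kolen--Pollack algorithm by its limiting weights, as in \cite{casnici}, therefore need a hypothesis that rules out this situation.

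\subsection{Scope of the Results}

There is no conflict with the simulations of \cite{sym}. They have no hidden layer narrower than the output, and most of them use tanh units. For tanh units, (\ref{rule}) and (\ref{energy}) give only polynomial growth.

Three questions are not settled here. First, Corollary 1 gives an alternative, and we do not prove which branch is typical for wide random networks. The second branch is shown to be robust only for linear networks of width two without decay. Second, Theorem 4 requires regular layers, and a layer that is narrower than both its predecessor and the output is never regular. For tapered autoencoders we prove only the non-convergence in Theorem 3. Third, we do not analyze a fixed learning rate, for which the differential equations cease to be a good model once the weights are large.

\section{Conclusion}

Skipping and adaptation each make a learning channel easier to embody, and in linear networks each alone keeps the weights polynomially bounded in time. Together they can produce a tower of exponentials of height $L-2$, and in linear networks no higher. This growth occurs on open sets of small initial weights while the error settles, so the learning curve gives no warning of it. A general convergence theorem for this rule must therefore restrict the architecture, the data, or the initial weights, or rely on a mechanism that limits the hidden activities.

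\end{document}
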